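# Convex Integral Functionals and Approximate Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a functional on $L^1_X$ *$\varepsilon$-additive* if the sum of its values at two functions changes by at most $\varepsilon$ when the functions are exchanged on a measurable set. If $\dim X=n<\infty$, every 1-Lipschitz $\varepsilon$-additive functional differs from one integral functional by at most $Cn\varepsilon\log(1+\|x\|/(n\varepsilon))$ at every $x$. The integrand can be taken convex if the functional is convex. Over a nonatomic measure, and for any norm on $X$, a single convex functional attains this order on all balls about the origin. In infinite dimensions the error on the ball of radius $r$ can be $r/2$, however small $\varepsilon$ is. We obtain the same order for bounded approximately decomposable sets. For nonatomic measures and $n\ge2$, it is attained by convex sets.

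## §1. Introduction.

Let $(T,\mathcal A,\mu)$ be a complete probability space, and let $X$ be a separable real Banach space with norm $|\cdot|$ and dual $Y$. Write $\|\cdot\|$ for the norm of $L^1_X$. Given functions $x,z$ on $T$ and $A\in\mathcal A$, the *splice* $[x,z]_A$ equals $x$ on $A$ and $z$ elsewhere. A functional $\Phi:L^1_X\to\mathbb R$ is *$\varepsilon$-additive* if
$$|\Phi([x,z]_A)+\Phi([z,x]_A)-\Phi(x)-\Phi(z)|\le\varepsilon\quad\text{for all }x,z,A.\tag{1}$$
Every finite integral functional
$$I_f(x)=\int_T f(t,x(t))\,\mu(dt)\tag{2}$$
satisfies (1) with $\varepsilon=0$.

Splicing is the basis of Rockafellar's duality theory [20]. His Theorem 2 says that, on a space admitting enough splices, the conjugate of $I_f$ can be computed pointwise in $t$. Representation theorems, such as those of Drewnowski and Orlicz [5], Hiai [10], and Buttazzo and Dal Maso [1], show that the form (2) need not be assumed: under suitable continuity hypotheses it follows from exact additivity. Similarly, Hiai and Umegaki [11] proved that a nonempty closed set stable under splicing consists of the summable selections of a measurable multifunction. It is natural to ask how much of this theory survives when $\varepsilon>0$.

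The closest earlier result suggests that little should be lost. Kalton and Roberts [14] proved that a real set function which is additive up to $\varepsilon$ lies within $45\varepsilon$ of an additive one. The constant is studied further in [8, 9], and vector-valued set functions in [15]. Oikhberg and Tradacete [17] treated the related question for almost band preserving linear operators. On the other hand, entropy has been a known obstruction to the stability of linear maps since the examples of Kalton [12] and Ribe [19]. It plays the same role for approximate convexity [2, 4].

We determine the loss for Lipschitz functionals, up to absolute constants. For $\varepsilon>0$ put
$$\omega_n(r)=n\varepsilon\log\Big(1+\frac r{n\varepsilon}\Big).\tag{3}$$
If $\mu$ is nonatomic and $\dim X=n$, Theorem 1 gives a convex, 1-Lipschitz, $\varepsilon$-additive functional whose distance from every integral functional on the ball of radius $r$ is at least $c\,\omega_n(r)$, for all $r$. Thus no bound of Kalton–Roberts type holds, even for $X=\mathbb R$. In infinite dimensions the distance need not tend to zero with $\varepsilon$. Theorem 2 gives the matching upper bound in finite dimensions, with one integrand for all $r$. Its corollary is an approximate form of Rockafellar's conjugacy theorem, with an error of optimal order. Theorem 3 treats sets.

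We know of no earlier sharp estimate for either problem. The use of entropy comes from the works just cited, and the use of concentrators in §4 comes from [14]. The main additional point in the upper bound is that passing from two possible values to $k$ possible values costs only a factor of order $\log k$.

## §2. Integrands and Approximate Additivity.

Throughout, $\varepsilon>0$, and $c,C$ denote positive absolute constants which may change from line to line. Integrands are altered on null sets without comment.

As in [20], an integrand $f:T\times X\to(-\infty,+\infty]$ is *normal* if it is jointly measurable and each $f(t,\cdot)$ is lower semicontinuous and not identically $+\infty$. It is *Lipschitz* if it is finite, measurable in $t$, and Lipschitz in the second variable uniformly in $t$. Lipschitz integrands are normal. We write $f^*$ for the conjugate in the second variable.

We use the following facts from [20, Proposition 2 and Theorem 2], for finite-dimensional $X$. Let $f$ be normal. Then $f^*$ is normal and convex, provided that no $f^*(t,\cdot)$ is identically $+\infty$. If $I_f<+\infty$ somewhere on $L^1_X$, then
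$$(I_f)^*=I_{f^*}\ \text{ on }L^\infty_Y,\qquad\text{and in particular}\qquad \inf I_f=\int_T\inf_\xi f(t,\xi)\,\mu(dt).\tag{4}$$
The same holds with $L^1_X$ and $L^\infty_Y$ exchanged.

The quantity to be estimated is
$$d_r(\Phi)=\inf_f\ \sup_{\|x\|\le r}|\Phi(x)-I_f(x)|,$$
where $f$ ranges over all normal integrands, convex or not.

If $\Phi$ is $\varepsilon$-additive and $\Phi(0)=0$, then (1) with $z=0$ gives, by induction,
$$\Big|\Phi\Big(\sum_{i=1}^k u_i\Big)-\sum_{i=1}^k\Phi(u_i)\Big|\le k\varepsilon\quad\text{for disjointly supported }u_i.\tag{5}$$

**Remark.** For continuous convex functionals over a nonatomic measure, the Lipschitz hypothesis below is only a normalization. Suppose $\Phi(0)=0$ and $\Phi\le1$ on the ball of radius $\delta$. Cutting $x$ into disjoint pieces of norm at most $\delta$, we get $\Phi(x)\le(1+\varepsilon)(1+\|x\|/\delta)$ from (5). A finite convex function with such a bound is Lipschitz.

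## §3. Convex Functionals Far from Every Integral Functional.

In this section $\mu$ is nonatomic. The entropy of a measurable function $\beta$ on $T$ with finitely many values is
$$H(\beta)=-\sum_b\mu\{\beta=b\}\log\mu\{\beta=b\}.$$
Let $\ell_b(\xi)=\langle\xi,y_b\rangle-c_b$, for $b\in B$, be a nonempty family of affine functions on $X$ with $|y_b|\le1$ and $c_b\ge0$. Put $\varphi=\sup_b\ell_b$ and
$$\Phi(x)=\sup_\beta\Big\{\int_T\ell_{\beta(t)}(x(t))\,\mu(dt)-\frac\varepsilon2H(\beta)\Big\},\tag{6}$$
where $\beta:T\to B$ is measurable and finitely valued. Such penalized problems occur in entropy-constrained quantization [3]. The estimate below is a form of Shannon's rate-distortion lower bound.

**Proposition 1.** *The functional (6) is finite, convex, 1-Lipschitz and $\varepsilon$-additive. If $\xi_1,\dots,\xi_N\in X$ have norm at most $r$, then*
$$d_r(\Phi)\ge\frac\varepsilon4\log\frac1Z,\qquad Z=\sup_b\frac1N\sum_{i=1}^N\exp\Big(\frac2\varepsilon\big(\ell_b(\xi_i)-\varphi(\xi_i)\big)\Big).\tag{7}$$

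**Proof.** The first three properties hold because $\Phi$ is a supremum of 1-Lipschitz affine functionals and $\Phi(x)\le\|x\|$.

Conditioning on the partition $\{A,T\setminus A\}$ lowers an entropy by an amount between $0$ and $\log2$. Exchanging $\beta$ and $\beta'$ on $A$ preserves the sum of their conditional entropies. Hence
$$H([\beta,\beta']_A)+H([\beta',\beta]_A)\le H(\beta)+H(\beta')+2\log2.$$
Splicing competitors in (6) therefore gives
$$\Phi([x,z]_A)+\Phi([z,x]_A)\ge\Phi(x)+\Phi(z)-\varepsilon.$$
Exchanging twice restores the original pair, so (1) follows.

Let $\alpha:T\to\mathbb Z/N\mathbb Z$ be uniformly distributed, and put $x(t)=\xi_{\alpha(t)}$. If $E=\{\beta=b\}$ has measure $p>0$, Jensen's inequality gives
$$\frac2\varepsilon\int_E\big(\ell_b(x)-\varphi(x)\big)\,d\mu\le p\log\frac Zp.$$
Summing over $b$ and taking the supremum over $\beta$, we obtain
$$\Phi(\xi_\alpha)\le\frac1N\sum_i\varphi(\xi_i)+\frac\varepsilon2\log Z.$$
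The same bound holds for each cyclic shift $\xi_{\alpha+i}$. The constant functions, on the other hand, satisfy $\Phi(\xi_i)\ge\varphi(\xi_i)$. Thus
$$\sum_i\Phi(\xi_i)-\sum_i\Phi(\xi_{\alpha+i})\ge\frac{N\varepsilon}2\log\frac1Z.$$
The left side vanishes when $\Phi$ is replaced by any $I_f$ finite on the ball. Hence $|\Phi-I_f|\ge\frac\varepsilon4\log(1/Z)$ at one of these $2N$ functions. ∎

To deal with arbitrary norms we use Milman's quotient of subspace theorem [16]. It provides an absolute constant $\kappa\ge1$ such that every $n$-dimensional normed space has a quotient of a subspace, of some dimension $m\ge n/2$, which is $\kappa$-isomorphic to Euclidean space. Increasing $\kappa$, we may suppose that $m\ge2$ when $n\ge2$.

Give $\mathbb R^m$ the inner product $u\cdot v=\frac1m\sum u_iv_i$, with norm $|u|_2$. Suppose $\dim X\ge n$. Lifting vectors and extending functionals, we obtain maps $P:\mathbb R^m\to X$ and $Q:\mathbb R^m\to Y$, not necessarily linear, such that
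$$|P(u)|\le\kappa|u|_2,\qquad|Q(v)|\le|v|_2,\qquad\langle P(u),Q(v)\rangle=u\cdot v.\tag{8}$$

**Theorem 1.** *Let $\mu$ be nonatomic and $X\ne\{0\}$. There is a convex, 1-Lipschitz, $\varepsilon$-additive functional $\Phi$ on $L^1_X$ such that, for every $r>0$:*

(a) *$d_r(\Phi)\ge c\,\omega_n(r)$ if $\dim X=n<\infty$;*

(b) *$d_r(\Phi)=r/2$ if $\dim X=\infty$.*

**Proof.** (a) For nonzero integers $b$ and real $p$, define
$$\gamma_b=\operatorname{sgn}(b)\Big(1-\frac1{2|b|}\Big),\qquad\lambda_b(p)=\gamma_bp-(b^2-1),\qquad\psi=\sup_b\lambda_b.$$
In (6) take $B=(\mathbb Z\setminus\{0\})^m$ and
$$\ell_b(\xi)=\langle\xi,Q(\gamma_{b_1},\dots,\gamma_{b_m})\rangle-\varepsilon\sum_i(b_i^2-1).$$
At $\xi=P(m\varepsilon p)$, where $p\in\mathbb R^m$, we have
$$\ell_b(\xi)=\varepsilon\sum_i\lambda_{b_i}(p_i),\qquad\varphi(\xi)=\varepsilon\sum_i\psi(p_i).$$

Put $s=r/(\kappa m\varepsilon)$, and let $S\subset[-s,s]$ be finite and nonempty. The points $P(m\varepsilon p)$, for $p\in S^m$, have norm at most $r$. The average in (7) factors over the coordinates, so
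$$d_r(\Phi)\ge\frac{m\varepsilon}4\log\frac1{Z_S},\qquad Z_S=\sup_{b\ne0}\frac1{\#S}\sum_{p\in S}e^{-2(\psi(p)-\lambda_b(p))}.\tag{9}$$

If $s<32$, take $S=\{-s,s\}$. We have $\psi(\pm s)\ge s/2$, and for each $b$ one of the numbers $\lambda_b(\pm s)$ is nonpositive. Hence $Z_S\le(1+e^{-s})/2$, and $\log(1/Z_S)\ge cs$.

If $s\ge32$, take
$$S=\{4a^3:a=1,\dots,N\},\qquad N=\lfloor(s/4)^{1/3}\rfloor\ge2.$$
For $b\ge1$,
$$\lambda_a(4a^3)-\lambda_b(4a^3)=\frac{(b-a)^2(b+2a)}b\ge(b-a)^2.$$
For $b\le-1$, the same difference is at least $\lambda_a(4a^3)=4a^3-3a^2+1\ge a^2$. Consequently
$$Z_S\le\frac1N\sum_{d\in\mathbb Z}e^{-2d^2}\le\frac{\sqrt2}N\le N^{-1/2}.$$
Also $1+s\le1+4(N+1)^3\le N^7$.

In both cases $\log(1/Z_S)\ge c\log(1+s)$. Since $n/2\le m\le n$ and $\kappa$ is absolute, (9) proves (a).

(b) Let the $\ell_b$ be all the linear functionals of norm at most 1. Then $\varphi=|\cdot|$ and $0\le\Phi(x)\le\|x\|$. The integrand $|\xi|/2$ shows that $d_r(\Phi)\le r/2$.

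By Dvoretzky's theorem [6], $X$ has subspaces of every finite dimension $N$ that are 2-isomorphic to Euclidean space. So there are unit vectors $e_1,\dots,e_N$ with $\sum_i\langle e_i,y\rangle^2\le4$ whenever $|y|\le1$. Take $\xi_i=re_i$. For $a>0$ and $|u|\le1$ we have $e^{a(u-1)}\le e^{-a}+|u|$. Therefore
$$Z\le e^{-2r/\varepsilon}+2/\sqrt N.$$
Letting $N\to\infty$ in (7) gives $d_r(\Phi)\ge r/2$. ∎

**Remark.** The proof tests only simple functions with $|x(t)|\le r$ everywhere. The lower bounds therefore hold on the ball of radius $r$ in every $L^p_X$, $1\le p\le\infty$.

## §4. The Matching Upper Bound.

We now drop the assumption that $\mu$ is nonatomic. In Propositions 2–4 we assume that $\dim X=n<\infty$, that $\Phi$ is 1-Lipschitz and $\varepsilon$-additive, and that $\Phi(0)=0$.

The proof of Proposition 1 compared two lists of functions having the same values at each point, in a different order. We first bound the effect on $\Phi$ of any such rearrangement.

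Let $m$ be a power of 2. An *array of capacity $m$* is a list $U=(u_1,\dots,u_{2m})$ of simple functions, at most $m$ of which are nonzero at any point. Its *column* at $t$ is the multiset of nonzero values $u_i(t)$. Put
$$\Phi(U)=\sum\Phi(u_i),\qquad\|U\|=\sum\|u_i\|.$$
All choices concerning columns are made cell by cell, on a finite partition on which the given functions are constant. Thus only simple functions arise.

**Proposition 2.** *Let $U$ have capacity $m\ge2$. Suppose each column is divided into a first and a second part, each with at most $m/2$ entries. Then there are arrays $U'$ and $U''$ of capacity $m/2$, having these parts as their respective columns, with*
$$|\Phi(U)-\Phi(U')-\Phi(U'')|\le60m\varepsilon.$$

**Proof.** We recall Pinsker's construction of a concentrator [18]. Join each of $2m$ inputs to seven outputs, chosen independently and uniformly from $m$ outputs. The probability that some set of $s\le m/2$ inputs has fewer than $s$ neighbors is at most
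$$\sum_{s=1}^{m/2}\binom{2m}s\binom ms\Big(\frac sm\Big)^{7s}\le\sum_{s=1}^{m/2}\Big(2e^2\Big(\frac sm\Big)^5\Big)^s\le\sum_{s\ge1}\Big(\frac{e^2}{16}\Big)^s<1.$$
By Hall's theorem, there is thus a graph with at most $14m$ edges in which every set of at most $m/2$ inputs can be matched into the outputs.

Write each $u_i$ as a disjointly supported sum $v_i+v_i'$, according to the division of the columns. This changes the sum of the values of $\Phi$ by at most $2m\varepsilon$.

On each cell, match the inputs $i$ with $v_i\ne0$ into the outputs. For an edge $(i,j)$, let $v_{ij}$ equal $v_i$ where $i$ is matched to $j$, and zero elsewhere. Both
$$v_i=\sum_jv_{ij}\qquad\text{and}\qquad u_j':=\sum_iv_{ij}$$
are disjointly supported sums. The array $U'=(u_1',\dots,u_m')$ has the required columns, and (5) gives $|\sum\Phi(v_i)-\Phi(U')|\le28m\varepsilon$. Construct $U''$ from the $v_i'$ in the same way. The total error is at most $58m\varepsilon$. ∎

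**Proposition 3.** *For an integer $q\ge1$, put $w(x)=1440\,qn\varepsilon+2^{-q}\|x\|$. Let $x_i,z_i$ be simple functions such that $(z_1(t),\dots,z_M(t))$ is a permutation of $(x_1(t),\dots,x_M(t))$ for every $t$. Then*
$$\Big|\sum\Phi(x_i)-\sum\Phi(z_i)\Big|\le2\sum w(x_i)=2\sum w(z_i).\tag{10}$$

**Proof.** Let $U$ and $V$ be arrays of capacity $m$ with the same columns. We claim that, if no column contains more than $2^j$ distinct vectors, then
$$|\Phi(U)-\Phi(V)|\le240(j+1)m\varepsilon.\tag{11}$$

Suppose first that $j=0$. There is then a simple function $u$ with $u_i=u1_{A_i}$ and $v_i=u1_{B_i}$, where $\sum1_{A_i}=\sum1_{B_i}$. The set function $A\mapsto\Phi(u1_A)$ vanishes at $\emptyset$ and is additive up to $\varepsilon$ on disjoint pairs. By the Kalton–Roberts theorem [14], it is uniformly within $45\varepsilon$ of a finitely additive set function $\nu$. Since $\sum\nu(A_i)=\sum\nu(B_i)$, the left side of (11) is at most $180m\varepsilon$.

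For general $j$ we use induction on $m$. If $m=1$, then $u_1+u_2=v_1+v_2$, both sums being disjointly supported, and the left side is at most $2\varepsilon$.

Let $m\ge2$ and $j\ge1$. List each column with equal vectors adjacent, and cut the list after $m/2$ places. At most one vector occurs on both sides of the cut. So one part contains at most $2^{j-1}$ distinct vectors, and we call it the first part. Apply Proposition 2 to $U$ and $V$ with this division. By induction, the left side of (11) is at most
$$120m\varepsilon+240j\,\frac m2\,\varepsilon+240(j+1)\frac m2\,\varepsilon=240(j+1)m\varepsilon.$$
This proves the claim.

Now let the common columns of $U$ and $V$ be arbitrary. Write the column at $t$ as $\zeta_1(t),\zeta_2(t),\dots$ in order of decreasing norm, followed by zeros. Repeated use of Proposition 2 divides $U$ into the following arrays:

- an array $U_0$ of capacity 1, containing position 1;
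- for $s=1,2,4,\dots,m/2$, an array $U_s$ of capacity $s$, containing positions $s+1,\dots,2s$.

The total error is at most $120m\varepsilon$. Divide $V$ in the same way.

Put $\eta=2^{-q-1}$. The unit ball of $X$ has an $\eta$-net $D$ with at most $(1+2/\eta)^n\le2^{n(q+3)}$ points. For $s\ge1$, round the nonzero entries of $U_s$ and $V_s$ at $t$ to points of $|\zeta_s(t)|D$, using the same rule for both. Each entry moves by at most $\eta|\zeta_s(t)|$. We have
$$\sum_{s=1,2,4,\dots}s|\zeta_s(t)|\le2\sum_i|\zeta_i(t)|.$$
So rounding changes each of $\sum_s\Phi(U_s)$ and $\sum_s\Phi(V_s)$ by at most $2\eta\|U\|$.

Apply (11), with $j=n(q+3)$, to each resulting pair of arrays. Their capacities sum to $m$, and $j+2\le6qn$. Therefore
$$|\Phi(U)-\Phi(V)|\le240(j+2)m\varepsilon+4\eta\|U\|\le1440\,qnm\varepsilon+2^{1-q}\|U\|.$$
To obtain (10), choose $m$ with $M\le m<2M$ and complete the two lists with zero functions. ∎

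**Proposition 4.** *For each integer $q\ge1$ there is a 1-Lipschitz integrand $h$ with $h(t,0)=0$ and*
$$|\Phi(x)-I_h(x)|\le2880\,qn\varepsilon+2^{-q}\|x\|\quad\text{for all }x\in L^1_X.\tag{12}$$

**Proof.** Fix a finite measurable partition $\mathcal P$ and a finite set $F\subset X$ containing $0$. Identify $F^{\mathcal P}$ with a set of simple functions. Let $\mathcal H$ be the polyhedron of functions $h:\mathcal P\times F\to\mathbb R$ that are 1-Lipschitz in the second variable. We claim that some $h\in\mathcal H$ satisfies $|\Phi-I_h|\le w$ on $F^{\mathcal P}$.

Otherwise, strict separation of a polyhedron from a compact box gives real numbers $c_x$ with
$$\sum_xc_x\Phi(x)-\sum_x|c_x|w(x)>\sup_{h\in\mathcal H}\sum_xc_xI_h(x).\tag{13}$$
Adding constants to $h$ shows that $\sum c_x=0$. On this hyperplane both sides are finite and continuous in the coefficients. We may therefore take the $c_x$ rational, and then integral.

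List the functions with positive coefficients as $x_1,\dots,x_M$, and those with negative coefficients as $z_1,\dots,z_M$, with multiplicity. By Kantorovich–Rubinstein duality for the assignment problem, the right side of (13) equals
$$W=\int_T\min_\pi\sum_i|x_i(t)-z_{\pi(i)}(t)|\,\mu(dt),$$
where $\pi$ runs over permutations. Rearrange the $z_i$ by a minimizing permutation on each cell. The Lipschitz property and (10) give
$$\sum\Phi(x_i)-\sum\Phi(z_i)\le W+2\sum w(z_i).$$
Rearranging the $x_i$ instead gives the same bound with $2\sum w(x_i)$ as its last term. The average of these two inequalities contradicts (13), and the claim follows.

Subtracting $h(\cdot,0)$ changes $I_h$ by at most $w(0)$. So we have $h_{\mathcal P,F}\in\mathcal H$ which vanishes at $0$ and satisfies (12) on $F^{\mathcal P}$.

Let $\mathcal P$ run through all finite partitions, and $F$ through the finite subsets containing $0$ of a countable dense set $X_0\ni0$. For each $\xi\in X_0$, the functions $h_{\mathcal P,F}(\cdot,\xi)$ are eventually defined and are bounded by $|\xi|$. Along a subnet they converge weak* in $L^\infty$, simultaneously for all $\xi\in X_0$.

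Outside one null set, the limit $h(t,\cdot)$ is 1-Lipschitz on $X_0$, and so extends to $X$. Inequality (12) passes to the limit for simple $X_0$-valued functions. By density it holds on $L^1_X$. ∎

It remains to recover convexity and to combine the different values of $q$. Both steps use (4).

**Theorem 2.** *Let $\dim X=n<\infty$, and let $\Phi:L^1_X\to\mathbb R$ be 1-Lipschitz and $\varepsilon$-additive. There is a Lipschitz integrand $f$ such that*
$$|\Phi(x)-I_f(x)|\le C\,\omega_n(\|x\|)\quad\text{for all }x\in L^1_X.\tag{14}$$
*If $\Phi$ is convex, $f$ can be taken convex.*

**Proof.** We may suppose that $\Phi(0)=0$. For $l\ge0$ put $\eta_l=2^{-2^l}$ and $e_l=C_0\,2^ln\varepsilon$, where $C_0$ is a sufficiently large absolute constant. We first find 2-Lipschitz integrands $f_l$, convex if $\Phi$ is convex, with
$$f_l(t,0)=0,\qquad|\Phi(x)-I_{f_l}(x)|\le e_l+\eta_l\|x\|.\tag{15}$$

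Take $h$ from Proposition 4 with $q=2^l+1$, and let $E=2880\,qn\varepsilon$. If convexity is not required, put $f_l=h$. If $\Phi$ is convex, consider $k(t,\xi)=h(t,\xi)+\frac12\eta_l|\xi|$. It satisfies
$$\Phi-E\le I_k\le\Phi+E+\eta_l\|\cdot\|.$$
By (4), $I_{k^*}\le\Phi^*+E$, so $I_{k^*}$ is finite somewhere. A second application of (4) gives $I_{k^{**}}=(I_k)^{**}$. Since $\Phi^{**}=\Phi$, the displayed inequalities hold with $k^{**}$ in place of $k$. The function $k^{**}(t,\cdot)$ is finite, convex and bounded above by $2|\cdot|$, so it is 2-Lipschitz. Thus $f_l=k^{**}-k^{**}(\cdot,0)$ satisfies (15).

Next define
$$a_l(t)=\sup_\xi\big\{|f_l(t,\xi)-f_{l+1}(t,\xi)|-2\eta_l|\xi|\big\}\ge0.$$
Apply (4) to the two integrands $2\eta_l|\xi|\pm(f_l-f_{l+1})$, both of which vanish at $0$. By (15), this gives $\int a_l\,d\mu\le2(e_l+e_{l+1})=6e_l$. Set
$$b_l=\sum_{i<l}a_i,\qquad\sigma_l=2\sum_{i\ge l}\eta_i.$$
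Then $\int b_l\,d\mu\le6e_l$ and $\sigma_l\le4\eta_l$. Suppressing $t$, we also have
$$|f_l-f_j|\le b_j-b_l+(\sigma_l-\sigma_j)|\cdot|\qquad(l\le j).\tag{16}$$

Put
$$u_l=f_l+b_l+\sigma_l|\cdot|,\qquad u=\inf_lu_l.$$
Let $f=u$ in the general case and $f=u^{**}$ in the convex case. We assert that
$$|f-f_j|\le b_j+\sigma_j|\cdot|\quad\text{for every }j.\tag{17}$$
The upper bound for $f$ is just $f\le u_j$. For $f=u$, the lower bound follows directly from (16).

In the convex case, fix $t$, and let $\langle\cdot,y_j\rangle-d$ be any affine minorant of $f_j$. The concave function
$$\langle\cdot,y_j\rangle-d-a_j-2\eta_j|\cdot|$$
lies below the convex function $f_{j+1}$, so some affine function lies between them. Its slope $y_{j+1}$ satisfies
$$|y_{j+1}-y_j|\le2\eta_j,\qquad\langle\cdot,y_{j+1}\rangle-d-a_j\le f_{j+1}.$$
Continuing in this way, we obtain $y_l\to y$ with
$$|y-y_l|\le\sigma_l,\qquad\langle\cdot,y_l\rangle-d-(b_l-b_j)\le f_l\qquad(l\ge j).$$
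Hence $\lambda=\langle\cdot,y\rangle-d$ satisfies $\lambda\le u_l$ for $l\ge j$. For $l<j$, (16) gives $\lambda\le f_j+\sigma_j|\cdot|\le u_l+b_j$. Thus $\lambda-b_j$ is an affine minorant of $u$, and
$$f\ge\lambda-b_j\ge\langle\cdot,y_j\rangle-d-b_j-\sigma_j|\cdot|.$$
Taking the supremum over the affine minorants of $f_j$ proves (17).

In both cases $f$ is a 4-Lipschitz integrand with $f(t,0)=0$. In the convex case this follows from (17) with $j=0$, and measurability follows from the facts recalled in §2. Combining this with (15) and (17), we have
$$|\Phi(x)-I_f(x)|\le\min\big\{5\|x\|,\ 7e_j+5\eta_j\|x\|\big\}\quad\text{for every }j.$$
Let $s=\|x\|/(n\varepsilon)$. If $s\le2$, the first bound gives (14). If $s>2$, choose $j$ with $\log_2s\le2^j<2\log_2s$. Then $\eta_j\|x\|\le n\varepsilon$, and the second bound gives (14). ∎

The following is the form taken by [20, Theorem 2] for approximately additive functionals.

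**Corollary.** *Let $\Phi$ in Theorem 2 be convex. There is a normal convex integrand $g$ on $T\times Y$ with the following property. For every $0<\eta\le\frac12$ and $y\in L^\infty_Y$, there are $y',y''$ within distance $\eta$ of $y$ in $L^\infty_Y$ such that*
$$\Phi^*(y')\le I_g(y)+E,\qquad I_g(y'')\le\Phi^*(y)+E,\tag{18}$$
*where $E=Cn\varepsilon\log(1/\eta)$. Conversely, if $\mu$ is nonatomic and $\Phi$ is the functional of Theorem 1(a), then any normal $g$ and any $\eta,E$ for which (18) can always be met satisfy*
$$E\ge c\,n\varepsilon\log(1/\eta)-n\varepsilon.$$

**Proof.** By (14), $|\Phi-I_f|\le E+\eta\|\cdot\|$ with $E$ as stated. For a finite continuous convex functional $\Psi$,
$$(\Psi+\eta\|\cdot\|)^*(y)=\min\{\Psi^*(y'):\|y'-y\|_\infty\le\eta\}.$$
Apply this to $\Phi$ and to $I_f$. By (4), we obtain (18) with $g=f^*$.

Conversely, taking conjugates in (18) and using (4) gives $|\Phi-I_{g^*}|\le E+\eta\|\cdot\|$. Now apply Theorem 1(a) with $r=n\varepsilon/\eta$. ∎

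## §5. An Application to Decomposable Sets.

A nonempty set $K\subset L^1_X$ is *decomposable* if it contains every splice of two of its elements. It is *$\varepsilon$-decomposable* if every such splice is within distance $\varepsilon$ of $K$. For a multifunction $\Gamma$, let $S_\Gamma$ be the set of $x\in L^1_X$ with $x(t)\in\Gamma(t)$ almost everywhere. As in [20], $\Gamma$ is *measurable* if its graph is measurable.

**Theorem 3.** (a) *Let $\dim X=n<\infty$, and let $K$ be an $\varepsilon$-decomposable subset of $\{\|x\|\le r\}$. There is a closed-valued measurable multifunction $\Gamma$ such that the Hausdorff distance between $K$ and $S_\Gamma$ is at most $C\omega_n(r)$.*

(b) *Let $\mu$ be nonatomic, and let $n$ be an integer with $2\le n\le\dim X$. For every $r>0$, the ball $\{\|x\|\le r\}$ contains a closed convex $\varepsilon$-decomposable set whose Hausdorff distance from every decomposable set is at least $c\,\omega_n(r)$. If $\dim X=\infty$, this distance can be made at least $cr$.*

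**Proof.** (a) If $r\le n\varepsilon$, then $\omega_n(r)\ge r\log2$, and $\Gamma(t)=\{0\}$ suffices. Suppose $r>n\varepsilon$, so that $\omega_n(r)\ge n\varepsilon\log2$.

Put $\Phi(x)=\operatorname{dist}(x,K)$. For $u,v\in K$, comparison with the two splices of $u$ and $v$ gives
$$\Phi([x,z]_A)+\Phi([z,x]_A)\le\|x-u\|+\|z-v\|+2\varepsilon.$$
Hence $\Phi$ is $2\varepsilon$-additive. Take $f$ from Theorem 2.

We have $\|x\|\le r+\Phi(x)$. The function $\omega_n$ is increasing and subadditive, and $C\omega_n(s)\le s/4+C'n\varepsilon$ for an absolute constant $C'$. It follows that
$$|\Phi-I_f|\le\tfrac14\Phi+R,\qquad\text{where }R\le C\omega_n(r).\tag{19}$$

Define
$$\Gamma(t)=\{\xi:\ f(t,\xi)\le f(t,\zeta)+\tfrac12|\zeta-\xi|\text{ for all }\zeta\in X\}.$$
Its values are closed. Its graph is measurable, since countably many $\zeta$ suffice. By (4), applied to the integrand $f(t,\zeta)+\frac12|\zeta-x(t)|$, a function $x$ belongs to $S_\Gamma$ exactly when
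$$I_f(x)\le I_f(z)+\tfrac12\|z-x\|\quad\text{for all }z\in L^1_X.\tag{20}$$

If $x\in S_\Gamma$, take the infimum over $z\in K$ in (20) and use (19). This gives $\frac34\Phi(x)-R\le R+\frac12\Phi(x)$, so $\Phi(x)\le8R$.

Conversely, let $z_0\in K$. The functional $I_f$ is continuous and at least $-R$. Ekeland's variational principle [7] gives an $x$ satisfying (20) and
$$\tfrac12\|x-z_0\|\le I_f(z_0)-I_f(x)\le2R.$$
So the Hausdorff distance is at most $8R$.

(b) Put $s=r/(n\varepsilon)$ and $\theta=1/(4\sqrt{1+s})$, and take $m\ge2$, $P$ and $Q$ as in (8). Choose a maximal $\sqrt{2\theta}$-separated subset of the unit ball of a hyperplane in $\mathbb R^m$, and lift it orthogonally to a hemisphere. By comparison of volumes, this gives unit vectors $v_1,\dots,v_N$ with
$$v_i\cdot v_j\le1-\theta\quad(i\ne j),\qquad N\ge(2\theta)^{-(m-1)/2}\ge\theta^{-n/16}.$$
In particular $N\ge2$. Put $\xi_i=P(rv_i/\kappa)$ and $y_i=Q(v_i)$.

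For measurable $\beta:T\to\{1,\dots,N\}$, define
$$J_\beta(t)=\log\frac1{\mu\{\beta=\beta(t)\}},\qquad x_\beta=\Big(1-\min\Big\{\theta,\frac\varepsilon{2r}J_\beta\Big\}\Big)\xi_\beta.$$
The logarithmic weight is in the spirit of Kalton and Peck [13]. Let $K$ be the closed convex hull of the $x_\beta$. It lies in the ball of radius $r$ and contains the constant functions $\xi_i$.

We show that $K$ is $\varepsilon$-decomposable. Suppose $\beta=\beta'$ on $A$. Put $p_i=\mu\{\beta=i\}$ and $a_i=\mu(A\cap\{\beta=i\})$, and let $J=\log(1/a_\beta)$ on $A$. Then $J\ge J_\beta$ on $A$, and
$$\int_A(J-J_\beta)\,d\mu=\sum_{a_i>0}a_i\log\frac{p_i}{a_i}\le\sum_i(p_i-a_i)=1-\mu(A).$$
The same holds for $\beta'$, with the same $J$. Hence
$$\int_A|J_\beta-J_{\beta'}|\,d\mu\le2(1-\mu(A)).$$
For arbitrary $\beta,\beta'$, apply this estimate to their splice, first on $A$ and then on $T\setminus A$. We get
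$$\big\|[x_\beta,x_{\beta'}]_A-x_{[\beta,\beta']_A}\big\|\le r\cdot\frac\varepsilon{2r}\cdot2=\varepsilon.$$
Splicing is continuous and linear in the pair of functions, so $K$ is $\varepsilon$-decomposable.

Now let $\alpha$ be uniformly distributed on $\{1,\dots,N\}$, and let $\beta$ be arbitrary. The function $\langle\xi_\alpha-x_\beta,y_\alpha\rangle$ is nonnegative. It is at least
$$\Delta=\frac r\kappa\min\Big\{\theta,\frac\varepsilon{4r}\log N\Big\}$$
wherever $\beta\ne\alpha$, and also wherever the level set of $\beta$ has measure at most $N^{-1/2}$. Fewer than $\sqrt N$ level sets have larger measure, and each meets $\{\beta=\alpha\}$ in measure at most $1/N$. The exceptional set thus has measure at most $N^{-1/2}<3/4$. Since $|y_\alpha|\le1$, integration and passage to the closed convex hull give
$$\operatorname{dist}(\xi_\alpha,K)\ge\Delta/4\ge c\,\omega_n(r).\tag{21}$$
The last inequality uses $s/\sqrt{1+s}\ge\log(1+s)$ and $\log N\ge\frac n{32}\log(1+s)$.

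Finally, let $S$ be decomposable, with Hausdorff distance less than $\rho$ from $K$. Choose $z_i\in S$ with $\|z_i-\xi_i\|<\rho$. With indices taken modulo $N$, the functions $t\mapsto z_{\alpha(t)+i}(t)$ belong to $S$, and
$$\sum_i\|z_{\alpha+i}-\xi_{\alpha+i}\|=\sum_i\|z_i-\xi_i\|<N\rho.$$
Some $\xi_{\alpha+i}$ is therefore within $2\rho$ of $K$. By (21), applied to $\alpha+i$, we have $\rho\ge c\,\omega_n(r)$. If $\dim X=\infty$, take $n\ge\max\{2,r/\varepsilon\}$. ∎

**Remark.** The restriction $n\ge2$ in (b) is necessary. Let $X=\mathbb R$, and let $K$ be bounded, convex and $\varepsilon$-decomposable. Choose $u,v\in K$ whose integrals are within $\varepsilon$ of the infimum and the supremum over $K$, respectively. Minima and maxima of two functions are splices. So every $x\in K$ satisfies $\int(u-x)_+\,d\mu\le2\varepsilon$ and $\int(x-v)_+\,d\mu\le2\varepsilon$. The functions lying pointwise between $u$ and $v$ form the closed convex hull of the splices of $u$ and $v$, and hence lie within $\varepsilon$ of $K$. They constitute a decomposable set at Hausdorff distance at most $4\varepsilon$ from $K$.
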